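\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1}\ }

\begin{document}

\title{Monotonicity in the sample size and sharp dispersion bounds for maxima of nonnegatively correlated Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We prove that the copula of the componentwise maximum of $n$ independent copies of a Gaussian vector is pointwise nonincreasing in $n$ if and only if all correlations are nonnegative. This holds in every dimension and follows from a sharp entropy inequality for the Gaussian distribution function. The same inequality shows that, among $d$-dimensional Gaussian vectors with arbitrary means, variances at least one and nonnegative correlations, the largest coordinate is least dispersed for independent standard coordinates. For this class we obtain the exact minimal variance of the maximum and the optimal form of Nazarov's anti-concentration inequality. We also give a dimension-free comparison for suprema of bounded centered Gaussian processes with unit variances and nonnegative correlations.

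{\bf keywords:} Gaussian maximum; Copula; H\"usler-Reiss model; Dispersive order; Anti-concentration

\section{Introduction}\label{sec1}

Let $X=(X_1,\dots,X_d)$ be a Gaussian vector with standard margins, correlation matrix $\Sigma=(\rho_{ij})$ and distribution function $F$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The componentwise maximum of $n$ independent copies of $X$ has distribution function $F^n$. For $d=2$, H\"usler and Reiss (1989) let the correlation $\rho_n$ depend on $n$. They proved that $F^n(b_n+x/b_n,b_n+y/b_n)$ converges to a max-stable law $H_\lambda(x,y)$ when $b_n^2(1-\rho_n)/2\to\lambda^2$, where $1-\Phi(b_n)=1/n$.

This convergence is slow. Hashorva et al. (2016) computed the correction of order $b_n^{-2}\sim1/(2\ln n)$, and Liao and Peng (2014) studied uniform rates. Weng and Liao (2017) used the power normalization of Pancheva (1985) instead and found a correction of the same order. In their tables the correction helps at some points and harms at others. It is therefore natural to ask what is true exactly, for each $n$, whatever normalization is used.

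An increasing normalization does not change the copula. If $C$ is the copula of $X$, then the copula of $F^n$ is the value at $t=n$ of
\begin{equation}\label{Ct}
C_t(p)=C\big(p_1^{1/t},\dots,p_d^{1/t}\big)^t,\qquad p\in[0,1]^d,\ t>0 .
\end{equation}
Max-stability means that $C_t$ does not depend on $t$. We show that a Gaussian vector with nonnegative correlations always deviates from max-stability in the same direction: $C_t$ is nonincreasing in $t$. The reason is the inequality
\begin{equation}\label{ent}
\sum_{i=1}^d p_i\ln\frac1{p_i}\,\frac{\partial C}{\partial p_i}(p)\le C(p)\ln\frac1{C(p)},
\end{equation}
which we prove for nonsingular $\Sigma$ with nonnegative entries. For differentiable max-stable copulas, \eqref{ent} is an identity.

Inequality \eqref{ent} also determines how concentrated a Gaussian maximum can be. Slepian (1962) showed that nonnegative correlations make $\max_iX_i$ stochastically \emph{smaller} than in the independent case. We show that they also make it \emph{more dispersed}: every distance between two quantiles is at least as large as in the independent case. Hence independence minimizes the variance of the maximum and maximizes its concentration function in this class.

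The closest earlier work is as follows. The noise stability theorem of Borell (1985) was extended to several vectors by Isaksson and Mossel (2012), and to all nonnegative $\Sigma$ by Neeman (2014). Applied to the sets $(-\infty,u_i]^n\subset\R^n$, Neeman's theorem gives $C(p)^n\le C(p_1^n,\dots,p_d^n)$, and hence $C_t\le C_s$ when $t/s$ is an integer. This does not compare $C_3$ with $C_2$ and does not give \eqref{ent}, on which the dispersion results rest. Corradini and Strokorb (2022) ordered the limiting H\"usler-Reiss laws by their parameters.

For arbitrary correlations and variances at least one, the density of a Gaussian maximum is at most $\sqrt{2\ln d}+2$; see Nazarov (2003) and Chernozhukov et al. (2017). Chernozhukov et al. (2015) gave bounds in terms of the expected maximum, and Vijaykumar (2026) gave a scale-free bound. For the maximum $M$ of a standardized vector, Ding et al. (2015) proved $\Var M\ge c/(1+\E M)^2$ with an unspecified $c>0$. For nonnegative correlations our comparisons are exact, and they give the best asymptotic constants, $e^{-1}\sqrt{2\ln d}$ for the density and $\pi^2/6$ for the variance.

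Section \ref{sec2} states the results. Section \ref{sec3} contains explicit examples and two counterexamples to stronger statements. The proofs are in Section \ref{sec4}.

\section{Main results}\label{sec2}

Write $F_i=\partial F/\partial u_i$ and
$$\eta(p)=-p\ln p,\qquad k(u)=\frac{\eta(\Phi(u))}{\varphi(u)},\qquad \Lambda(x)=\exp(-e^{-x}).$$
For real $r\ge1$ let $Z_r$ have distribution function $\Phi^r$. Thus $Z_d$ is the maximum of $d$ independent standard normal variables. We begin with \eqref{ent}, written on the normal scale.

\begin{theorem}\label{th1}
Let $\Sigma$ be nonsingular. If all $\rho_{ij}\ge0$, then
\begin{equation}\label{main}
\sum_{i=1}^d k(u_i)F_i(u)\le\eta(F(u)),\qquad u\in\R^d .
\end{equation}
If $\rho_{ij}\le0$ for all $i\ne j$, the reverse inequality holds. In both cases the inequality is strict for every $u$ unless $\Sigma$ is the identity matrix, when equality holds.
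\end{theorem}

\begin{remark}
Nazarov's argument gives $\sum_i(1-\Phi(u_i))F_i(u)/\varphi(u_i)\le1-F(u)$. For nonnegative correlations \eqref{main} is stronger, because $(1-p)/\eta(p)$ is decreasing and $F(u)\le\Phi(u_i)$.
\end{remark}

The next theorem describes how the dependence of the maxima changes with the sample size. Here $\Sigma$ may be singular.

\begin{theorem}\label{th2}
Let $C_t$ be given by \eqref{Ct}.
\begin{itemize}
\item[(i)] $C_t(p)$ is nonincreasing in $t>0$ for every $p$ if and only if all $\rho_{ij}\ge0$.
\item[(ii)] Suppose $\rho_{ij}<1$ for $i\ne j$. Then $C_t(p)$ is nondecreasing in $t>0$ for every $p$ if and only if $\rho_{ij}\le0$ for all $i\ne j$.
\end{itemize}
In both parts the sign condition is already necessary for the comparison of $C_1$ with $C_2$. If it holds and $\Sigma$ is nonsingular and not the identity, the monotonicity is strict for $p\in(0,1)^d$.
\end{theorem}

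In particular, every bivariate Gaussian law has monotone $C_t$. For triangular arrays we obtain the sign pattern of the error of any max-stable approximation. Put $\mathbf 1=(1,\dots,1)$.

\begin{corollary}\label{co1}
Let all $\rho_{ij}\ge0$ and $n\ge1$. Let $G_n(x)=C_n(\Lambda(x_1),\dots,\Lambda(x_d))$ be the law of the maxima with margins transformed to $\Lambda$, and let $H$ be any max-stable distribution function with margins $\Lambda$. Then, for each $x\in\R^d$,
$$t\mapsto e^t\ln\frac{G_n(x+t\mathbf 1)}{H(x+t\mathbf 1)}$$
is nonincreasing. So along each line parallel to the diagonal, $G_n-H$ changes sign at most once, and only from positive to negative.
\end{corollary}

\begin{remark}
Let $d=2$, $\lambda\in(0,\infty)$ and $b_n^2\big(\lambda-b_n\sqrt{(1-\rho_n)/2}\big)\to\tau$. The part of the second order term of Hashorva et al. (2016) that does not come from the margins is
$$\big(2\tau-\lambda(\lambda^2+2+x+y)\big)e^{-x}\varphi\Big(\lambda+\frac{y-x}{2\lambda}\Big).$$
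It changes sign once along each such line. Corollary \ref{co1} shows that at most one sign change is possible for the full error, for every $n$ and in every dimension, as long as the correlations are nonnegative.
\end{remark}

We now turn to the largest coordinate. The first comparison does not involve the dimension. By separability it also applies to processes with continuous paths.

\begin{theorem}\label{th3}
Let $(X_i)_{i\in I}$ be a centered Gaussian process on a countable set, with unit variances and nonnegative correlations. Suppose that $M=\sup_iX_i$ is almost surely finite.
\begin{itemize}
\item[(i)] The function
$$\theta(u)=\frac{\ln\pk{M\le u}}{\ln\Phi(u)},\qquad u\in\R,$$
is finite, continuous and nondecreasing. Hence for every $a$ we have $\pk{M\le u}\ge\Phi(u)^{\theta(a)}$ for $u\le a$, and $\pk{M\le u}\le\Phi(u)^{\theta(a)}$ for $u\ge a$.
\item[(ii)] Let $r\ge1$ be the number with $\E Z_r=\E M$. Then $\E f(M)\ge\E f(Z_r)$ for every convex $f$. In particular $\Var M\ge\Var Z_r$, and
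\begin{equation}\label{pi6}
(\E M)^2\Var M\ge\frac{\pi^2}6-o(1)\qquad\text{as }\E M\to\infty,
\end{equation}
uniformly over all such processes. The constant $\pi^2/6$ is best possible.
\item[(iii)] If $\pk{M\le a}=e^{-1}$, then $\pk{M\le a+k(a)x}\ge\Lambda(x)$ for all $x\le0$. If also $a>0$, then $\pk{M\le ax^{k(a)/a}}\ge e^{-1/x}$ for all $0<x\le1$.
\end{itemize}
\end{theorem}

\begin{remark}
The number $\theta(u)$ is the effective number of independent variables at level $u$, and by (i) it never decreases as the level rises. Since $k(a)\sim1/a$ as $a\to\infty$, the two normalizations in (iii) are the usual linear and power normalizations. To the left of $a$, their limit laws are therefore non-asymptotic lower bounds.
\end{remark}

The last theorem gives the exact extremal in a fixed dimension. Let $Q_Y$ denote the quantile function of a random variable $Y$.

\begin{theorem}\label{th4}
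Let $Y=(Y_1,\dots,Y_d)$ be a Gaussian vector and $M=\max_iY_i$.
\begin{itemize}
\item[(i)] Suppose that all covariances are nonnegative and all variances are at least one. The means are arbitrary. Then
$$T(x)=\Phi^{-1}\big(\pk{M\le x}^{1/d}\big)$$
is a $1$-Lipschitz function of $x$. Consequently, for $0<p<q<1$ and $\delta>0$,
\begin{align}
Q_M(q)-Q_M(p)&\ge Q_{Z_d}(q)-Q_{Z_d}(p),\label{disp}\\
\Var M&\ge\Var Z_d,\label{var}\\
\sup_x\pk{x<M\le x+\delta}&\le\sup_x\pk{x<Z_d\le x+\delta}\le\ell_d\,\delta,\label{naz}
\end{align}
where $\ell_d=\max_u d\varphi(u)\Phi(u)^{d-1}\sim e^{-1}\sqrt{2\ln d}$ as $d\to\infty$.
\item[(ii)] If $Y$ has standard margins and nonpositive correlations, then \eqref{disp} and \eqref{var} hold with the inequalities reversed.
\end{itemize}
\end{theorem}

\begin{remark}
(i) For unit variances, the Gaussian isoperimetric inequality (Borell, 1975) gives $Q_M(q)-Q_M(p)\le\Phi^{-1}(q)-\Phi^{-1}(p)$. So under nonnegative correlations, the spread of $M$ lies between its values under independence and under complete dependence.

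(ii) Theorem \ref{th4} contains a sharp reverse isoperimetric inequality. Let $A=\{x:\langle\nu_i,x\rangle\le u_i,\ i\le d\}$, where the $\nu_i$ are unit vectors with nonnegative inner products, and write the standard Gaussian measure of $A$ as $\Phi(t)^d$. Take $Y_i=\langle\nu_i,\xi\rangle-u_i$ with $\xi$ standard Gaussian. The $\delta$-neighbourhood of $A$ lies in $\{M\le\delta\}$, so its measure is at most $\Phi(t+\delta)^d$. Hence the Gaussian surface area of $A$ is at most $d\varphi(t)\Phi(t)^{d-1}$, which is that of the orthant $(-\infty,t]^d$.

(iii) Suppose $Y$ has unit variances and all correlations are at least $-\varepsilon$, where $\varepsilon\ge0$. Add the same independent $N(0,\varepsilon)$ variable to every coordinate and apply \eqref{var}. This gives $\Var M\ge(1+\varepsilon)\Var Z_d-\varepsilon$, with equality if $Y$ is centered and all correlations equal $-\varepsilon$. We do not determine the extremal vector among all correlation matrices.
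\end{remark}

\section{Numerical analysis}\label{sec3}

All values below come from closed formulas, and none of them is used in the proofs.

$(i)$ Let $d=2$ with correlation $\rho\in(-1,1)$, and put $\theta(u)=\ln F(u,u)/\ln\Phi(u)$. Then $\theta(-\infty)=2/(1+\rho)$, $\theta(\infty)=2$ and $F(0,0)=1/4+(2\pi)^{-1}\arcsin\rho$. Also $\Var M=1-(1-\rho)/\pi$. Table 1 shows both directions of Theorems \ref{th2} and \ref{th4}.

\begin{center}
Table 1: Effective number of variables and variance of the maximum for $d=2$

\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$&$\theta(-\infty)$&$\theta(0)$&$\theta(\infty)$&$\Var M$\\ \hline
$-1/2$&4&2.585&2&0.523\\
$0$&2&2&2&0.682\\
$1/2$&1.333&1.585&2&0.841\\
$\sqrt3/2$&1.072&1.263&2&0.957\\ \hline
\end{tabular}
\end{center}

$(ii)$ If all correlations equal $1/2$, then $\pk{M\le0}=1/(d+1)$. For $d=1023$ this gives $\theta(0)=10$, and Theorem \ref{th3} yields $\pk{M\le-1}\ge\Phi(-1)^{10}\approx1.0\times10^{-8}$. Slepian's lower bound $\Phi(-1)^{1023}$ is less than $10^{-817}$.

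The next two examples show limits of the results.

$(iii)$ Theorem \ref{th2}(i) says that $v(s)/s$ is nonincreasing, where $v(s)=-\ln C(p_1^s,\dots,p_d^s)$. This cannot be strengthened to concavity of $v$. Take $X_1,X_2$ independent, $X_3=(X_1+X_2)/\sqrt2$ and $p=e^{-1}\mathbf 1$. Then $F(u\mathbf 1)=\Phi(u)^2$ for $u\le0$ and $F(u\mathbf 1)<\Phi(u)^2$ for $u>0$. Thus $v(s)=2s$ for $s\ge\ln2$ and $v(s)>2s$ for $0<s<\ln 2$, so $v$ is not concave.

$(iv)$ Theorem \ref{th3}(i) has no analogue for absolute values. For $d=2$ and $0<\rho<1$, the ratio $\ln\pk{|X_1|\le u,|X_2|\le u}/\ln\pk{|X_1|\le u}$ tends to $2$ both as $u\to0$ and as $u\to\infty$. At $u=1$ it is close to $1$ when $\rho$ is close to $1$.

\section{Proofs}\label{sec4}

The idea is to write both sides of \eqref{main} as integrals along the same Brownian path and to compare the integrands. Throughout, $Z$ is standard normal and
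$$m(u)=\frac{\varphi(u)}{\Phi(u)}=-\E(Z\mid Z\le u),\qquad\psi(u)=-\ln(-\ln\Phi(u)).$$
Note that $k(u)m(u)=-\ln\Phi(u)$ and $\psi'=1/k$. We shall use Slepian's inequality in the following form: $F(u)\ge\prod_i\Phi(u_i)$ if all correlations are nonnegative, and $F(u)\le\prod_i\Phi(u_i)$ if all are nonpositive.

\begin{lemma}\label{le1}
Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h(-\ln\Phi(u))=m(u)$. Then $h$ is continuous, increasing and concave, and $\psi$ is convex.
\end{lemma}

\pf{Lemma \ref{le1}} Continuity at $0$ holds because $m(\infty)=0$. From $m'=-m(u+m)$ and $(-\ln\Phi)'=-m$ we get
$$h'(-\ln\Phi(u))=u+m(u)=\E(u-Z\mid Z\le u)>0 .$$
The derivative of $u+m(u)$ is $1-m(u+m)=\Var(Z\mid Z\le u)>0$. As $-\ln\Phi$ is decreasing, $h'$ is decreasing. Hence $h(x)/x$ is nonincreasing. Since $\psi'(u)=h(x)/x$ at $x=-\ln\Phi(u)$, the function $\psi'$ is nondecreasing. \qed

\medskip
In the next three lemmas $\Sigma$ is nonsingular, so that $F$ is smooth and $F,F_i>0$. For fixed $i$, the vector $R=(X_j-\rho_{ij}X_i)_{j\ne i}$ is independent of $X_i$ and has a positive density. Let $K_i$ be its distribution function, with $K_i\equiv1$ if $d=1$. Conditioning on $X_i$ gives
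\begin{equation}\label{cond}
F(u)=\int_{-\infty}^{u_i}\varphi(x)g(x)\,dx,\qquad F_i(u)=\varphi(u_i)g(u_i),\qquad g(x)=K_i\big((u_j-\rho_{ij}x)_{j\ne i}\big).
\end{equation}
Put
$$\Delta_i(u)=\frac1{F(u)}\sum_{j=1}^d\rho_{ij}F_j(u)-m(u_i).$$

\begin{lemma}\label{le2}
If $\rho_{ij}\ge0$ for all $j$, then $\Delta_i\ge0$ and $F_i(u)\le m(u_i)F(u)$. If $\rho_{ij}\le0$ for all $j\ne i$, then $\Delta_i\le0$. In either case $\Delta_i$ has no zero if $\rho_{ij}\neq0$ for some $j\ne i$.
\end{lemma}

\pf{Lemma \ref{le2}} Let $\rho_i$ be the $i$th row of $\Sigma$. By \eqref{cond} and a change of variable,
$$F(u+t\rho_i)=\int_{-\infty}^{u_i}\varphi(x+t)g(x)\,dx .$$
Differentiating at $t=0$ gives the formula of Tallis (1961),
$$\sum_j\rho_{ij}F_j(u)=-\int_{-\infty}^{u_i}x\varphi(x)g(x)\,dx.$$
Therefore
$$\Delta_i(u)=\frac{\Phi(u_i)}{F(u)}\operatorname{Cov}\big(-Z,g(Z)\mid Z\le u_i\big).$$
The function $g$ is nonincreasing in the first case and nondecreasing in the second. It is strictly monotone if some $\rho_{ij}\ne0$, $j\neq i$, because $K_i$ is strictly increasing in each argument. The claims about $\Delta_i$ follow from Chebyshev's covariance inequality. In the first case \eqref{cond} also gives $F(u)\ge\Phi(u_i)g(u_i)=F_i(u)/m(u_i)$. \qed

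\medskip
Let $B$ be a Brownian motion in $\R^d$ started at $0$ with $\operatorname{Cov}(B_1)=\Sigma$. For fixed $u\in\R^d$ set
$$W_s=\frac{u-B_s}{\sqrt{1-s}},\qquad0\le s<1,$$
and write $W_{s,i}$ for its coordinates. The next lemma is a special case of F\"ollmer's entropy formula; see F\"ollmer (1985) and Lehec (2013). We include the short proof.

\begin{lemma}\label{le3}
With $\Gamma=\sum_{i,j}\rho_{ij}F_iF_j\ge0$, we have
\begin{equation}\label{foll}
\eta(F(u))=\int_0^1\E\,\frac{\Gamma(W_s)}{F(W_s)}\,\frac{ds}{2(1-s)} .
\end{equation}
\end{lemma}

\pf{Lemma \ref{le3}} The process $N_s=F(W_s)$ is the conditional probability of $\{B_1\le u\}$ given the path up to time $s$. It is a bounded continuous martingale with $N_0=F(u)$, and it converges almost surely to the indicator of $\{B_1\le u\}$ as $s\uparrow1$. By It\^o's formula its quadratic variation is $d\langle N\rangle_s=\Gamma(W_s)\,ds/(1-s)$. For $\varepsilon>0$ the function $\eta(\cdot+\varepsilon)$ is smooth on $[0,1]$, with second derivative $-1/(\cdot+\varepsilon)$. Hence, for $t<1$,
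$$\eta(F(u)+\varepsilon)-\E\,\eta(N_t+\varepsilon)=\int_0^t\E\,\frac{\Gamma(W_s)}{F(W_s)+\varepsilon}\,\frac{ds}{2(1-s)} .$$
Let $t\uparrow1$ and then $\varepsilon\downarrow0$. Bounded convergence on the left, monotone convergence on the right and $\eta(0)=\eta(1)=0$ give \eqref{foll}. \qed

\medskip
The key step is that each term on the left of \eqref{main} has a representation of the same kind.

\begin{lemma}\label{le4}
For each $i$,
\begin{equation}\label{key}
k(u_i)F_i(u)=\int_0^1\E\big[F_i(W_s)\,m(W_{s,i})\big]\frac{ds}{2(1-s)} .
\end{equation}
\end{lemma}

\pf{Lemma \ref{le4}} Put $z=(u_j-\rho_{ij}u_i)_{j\ne i}$ and $R_s=(B_{s,j}-\rho_{ij}B_{s,i})_{j\ne i}$. By \eqref{cond},
$$F_i(W_s)=\varphi(W_{s,i})\,K_i\Big(\frac{z-R_s}{\sqrt{1-s}}\Big).$$
The vector $R_s$ is independent of $W_{s,i}$ and has the law of $\sqrt s\,R$. If $R'$ is an independent copy of $R$, then
$$\E\,K_i\Big(\frac{z-R_s}{\sqrt{1-s}}\Big)=\pk{\sqrt s\,R+\sqrt{1-s}\,R'\le z}=K_i(z)=\frac{F_i(u)}{\varphi(u_i)} .$$
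So the right side of \eqref{key} equals
$$\frac{F_i(u)}{\varphi(u_i)}\int_0^1\E\,\frac{\varphi(W_{s,i})^2}{\Phi(W_{s,i})}\,\frac{ds}{2(1-s)} .$$
By Lemma \ref{le3} in dimension one, the last integral is $\eta(\Phi(u_i))$. \qed

\pf{Theorem \ref{th1}} By the definition of $\Delta_i$,
$$\frac{\Gamma(u)}{F(u)}=\sum_iF_i(u)\big(m(u_i)+\Delta_i(u)\big).$$
The integrals in \eqref{foll} and \eqref{key} are finite and have nonnegative integrands. Subtracting them gives, for every nonsingular $\Sigma$, the identity
\begin{equation}\label{defect}
\eta(F(u))-\sum_ik(u_i)F_i(u)=\sum_i\int_0^1\E\big[F_i(W_s)\Delta_i(W_s)\big]\frac{ds}{2(1-s)} .
\end{equation}
Since $F_i>0$, Lemma \ref{le2} gives the sign of the right side. It also gives strictness when some off-diagonal entry is nonzero. If $\Sigma$ is the identity, all $\Delta_i$ vanish. \qed

\pf{Theorem \ref{th2}} First let $\Sigma$ be nonsingular and $p\in(0,1)^d$. Define $u_i=u_i(t)$ by $\Phi(u_i)=p_i^{1/t}$. Then $u_i'(t)=k(u_i)/t$ and $\ln C_t(p)=t\ln F(u)$, so
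$$\frac d{dt}\ln C_t(p)=\ln F(u)+\frac1{F(u)}\sum_ik(u_i)F_i(u)=-\frac{\eta(F(u))-\sum_ik(u_i)F_i(u)}{F(u)} .$$
Theorem \ref{th1} gives monotonicity and strictness under either sign condition. Monotonicity extends to $p\in[0,1]^d$ by continuity.

For singular $\Sigma$, apply this to $(1-\varepsilon)\Sigma+\varepsilon\,\mathrm{Id}$, which has the same signs, and let $\varepsilon\downarrow0$. The distribution functions converge pointwise because $F$ is continuous.

For necessity, take $p_i=p_j=1/2$ and set the other coordinates equal to one, which reduces the problem to $d=2$. By the strict statement just proved, $C_2(p)>C_1(p)$ if $-1<\rho_{ij}<0$, and $C_2(p)<C_1(p)$ if $0<\rho_{ij}<1$. If $\rho_{ij}=-1$, then $C_1(p)=0<(\sqrt2-1)^2=C_2(p)$. \qed

\pf{Corollary \ref{co1}} Put $p_i=\Lambda(x_i)$. Since $\Lambda(x_i+t)=p_i^{\exp(-t)}$, we have $e^t\ln G_n(x+t\mathbf 1)=\ln C_{ne^t}(p)$. This is finite by Slepian's inequality and nonincreasing in $t$ by Theorem \ref{th2}. By max-stability, $e^t\ln H(x+t\mathbf 1)=\ln H(x)$ for all $t$. \qed

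\pf{Theorem \ref{th3}} Write $P(u)=\pk{M\le u}$.

(i) If $I$ is finite, then $\theta(u)=-\ln C_t(e^{-1}\mathbf 1)$ with $t=-1/\ln\Phi(u)$. So $\theta$ is nondecreasing by Theorem \ref{th2}. In general, $P(u)$ is the decreasing limit of the corresponding probabilities over finite sets increasing to $I$. Hence $\theta$ is nondecreasing with values in $[1,\infty]$. It is finite for large $u$ because $M<\infty$, and therefore finite everywhere. The product $\theta(u)e^{-\psi(u)}=-\ln P(u)$ is nonincreasing, so $\theta$ has no upward jumps and is continuous. The two bounds restate the monotonicity.

(ii) A bounded Gaussian process has a square integrable supremum, and $\E M\ge0$. The mean $\E Z_r$ increases continuously from $0$ to $\infty$ on $[1,\infty)$, so $r$ is well defined. By (i) there is $u_0\in[-\infty,\infty]$ such that $P\ge\Phi^r$ to the left of $u_0$ and $P\le\Phi^r$ to the right of $u_0$. As the means agree, for every real $c$ we have
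$$\E(M-c)_+-\E(Z_r-c)_+=\int_c^\infty\big(\Phi(u)^r-P(u)\big)\,du=\int_{-\infty}^c\big(P(u)-\Phi(u)^r\big)\,du .$$
The first integral is nonnegative if $c\ge u_0$, and the second if $c\le u_0$. Together with equality of the means, this proves the inequality for all convex $f$. This step is the cut criterion of Karlin and Novikoff (1963).

By moment convergence for normal maxima (Pickands, 1968), $\E Z_r\sim\sqrt{2\ln r}$ and $\Var Z_r\sim\pi^2/(12\ln r)$ as $r\to\infty$ through the integers. Now
$$Q_{Z_r}(p)=\psi^{-1}\big(\ln r-\ln(-\ln p)\big),$$
and $\psi^{-1}$ is concave by Lemma \ref{le1}. So all distances between quantiles of $Z_r$ are nonincreasing in $r$. Since
\begin{equation}\label{varq}
\Var Y=\frac12\int_0^1\!\!\int_0^1\big(Q_Y(q)-Q_Y(p)\big)^2\,dp\,dq
\end{equation}
for any real random variable $Y$, the variance of $Z_r$ is nonincreasing too. Both asymptotic relations therefore hold for real $r$, and \eqref{pi6} follows. Independent variables show that the constant cannot be increased.

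(iii) Here $\theta(a)=e^{\psi(a)}$. For $u\le a$, part (i) and the convexity of $\psi$ give
$$-\ln P(u)\le\theta(a)e^{-\psi(u)}=e^{\psi(a)-\psi(u)}\le e^{(a-u)/k(a)} .$$
This is the first bound. The second follows from it, because $ax^{k(a)/a}\ge a+k(a)\ln x$ for $a>0$. \qed

\pf{Theorem \ref{th4}} Write $P(x)=\pk{M\le x}$ and $V=-\ln P(x)$. Suppose first that $Y$ has a nonsingular covariance matrix. Differentiating $-\ln\Phi(T(x))=V/d$ and using $m(T(x))=h(V/d)$ gives
\begin{equation}\label{Tprime}
T'(x)=\frac{P'(x)/P(x)}{d\,h(V/d)} .
\end{equation}

(i) Let $Y_i=\mu_i+\sigma_iX_i$ with $\sigma_i\ge1$ and $X$ standardized. Then $P(x)=F(u)$ with $u_i=(x-\mu_i)/\sigma_i$. Put
$$y_i=-\ln\Phi(u_i),\qquad w_i=\frac{F_i(u)}{m(u_i)F(u)} .$$
By Lemma \ref{le2}, $0<w_i\le1$. Since $k(u_i)m(u_i)=y_i$, Theorem \ref{th1} reads $\sum_iw_iy_i\le V$. The function $h$ is concave and increasing with $h(0)=0$, so
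$$\frac{P'(x)}{P(x)}=\sum_i\frac{w_ih(y_i)}{\sigma_i}\le\sum_ih(w_iy_i)\le d\,h\Big(\frac1d\sum_iw_iy_i\Big)\le d\,h(V/d).$$
By \eqref{Tprime}, $0\le T'\le1$.

If the covariance matrix is singular, add independent $N(0,\varepsilon)$ variables to the coordinates and let $\varepsilon\downarrow0$. The function $P$ is continuous, and it takes values in $(0,1)$ by Slepian's inequality. So the corresponding functions $T_\varepsilon$ converge pointwise to $T$, which is again $1$-Lipschitz.

By continuity of $P$ we have $T(Q_M(p))=Q_{Z_d}(p)$. This gives \eqref{disp}, and then \eqref{var} follows from \eqref{varq}. Moreover
$$\pk{x<M\le x+\delta}=\Phi(T(x+\delta))^d-\Phi(T(x))^d\le\pk{T(x)<Z_d\le T(x)+\delta},$$
which gives \eqref{naz}.

It remains to find the asymptotics of $\ell_d$. At the point where $\Phi^d=e^{-v}$, the density of $Z_d$ equals $e^{-v}d\,h(v/d)$. Mills' ratio gives $h(y)\sim y\sqrt{2\ln(1/y)}$ as $y\downarrow0$. Hence $d\,h(v/d)/\sqrt{2\ln d}\to v$, uniformly on compact subsets of $(0,\infty)$. By monotonicity and concavity of $h$, this ratio is at most $v_0(1+o(1))$ for $v\le v_0$, for each fixed $v_0>0$, and at most $v(1+o(1))$ uniformly for $v\ge1$. Thus $\ell_d/\sqrt{2\ln d}\to\max_vve^{-v}=e^{-1}$.

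(ii) Let $\Sigma$ be nonsingular and put $y=-\ln\Phi(x)$. Slepian's inequality gives $y\le V/d$. By the reversed inequality of Theorem \ref{th1} at $u=x\mathbf 1$, and because $h(y)/y$ is nonincreasing,
$$\frac{P'(x)}{P(x)}\ge\frac V{k(x)}=V\,\frac{h(y)}y\ge d\,h(V/d).$$
So $T'\ge1$ by \eqref{Tprime}, and \eqref{disp} is reversed.

For singular $\Sigma$, use $(1-\varepsilon)\Sigma+\varepsilon\,\mathrm{Id}$ and let $\varepsilon\downarrow0$. The quantile functions converge at the continuity points of $Q_M$, and the inequality extends to all $p<q$ by left continuity. Finally, \eqref{varq} gives $\Var M\le\Var Z_d$. \qed

\begin{thebibliography}{99}
\bibitem{B75} Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\bibitem{B85} Borell, C. (1985). Geometric bounds on the Ornstein-Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.
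\bibitem{CCK15} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\bibitem{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem{CS} Corradini, M. and Strokorb, K. (2022). Stochastic ordering in multivariate extremes. arXiv:2209.02039.
\bibitem{DEZ} Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 3468--3493.
\bibitem{Fo} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. \emph{Lecture Notes in Control and Inform. Sci.} 69, 156--163.
\bibitem{HPW} Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler-Reiss model. \emph{Methodol. Comput. Appl. Probab.} 18, 181--196.
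\bibitem{HR} H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
\bibitem{IM} Isaksson, M. and Mossel, E. (2012). Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189, 347--396.
\bibitem{KN} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.
\bibitem{Le} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 885--899.
\bibitem{LP} Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler-Reiss distribution. \emph{Stat. Interface} 7, 351--362.
\bibitem{Na} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Math.} 1807, 169--187.
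\bibitem{Ne} Neeman, J. (2014). A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} 19.
\bibitem{Pa} Pancheva, E. (1985). Limit theorems for extreme order statistics under nonlinear normalization. \emph{Lecture Notes in Math.} 1155, 284--309.
\bibitem{Pi} Pickands, J. (1968). Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 881--889.
\bibitem{Sl} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\bibitem{Ta} Tallis, G. M. (1961). The moment generating function of the truncated multi-normal distribution. \emph{J. Roy. Statist. Soc. Ser. B} 23, 223--229.
\bibitem{Vi} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\bibitem{WL} Weng, Z. and Liao, X. (2017). Second order expansions of distributions of maxima of bivariate Gaussian triangular arrays under power normalization. arXiv:1701.00932.
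\end{thebibliography}

\end{document}
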